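# Optimal Few-Round Search of Uniform Game Trees by Random Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search runs faster when many trials share a fixed search policy, but those trials cannot use each other's results for pruning. We ask how much pruning remains possible with only $r$ rounds of feedback. We consider complete game trees with a fixed branching factor, $N$ leaves and noiseless rewards, and we count leaf evaluations. We introduce Deferred Tree Search, which postpones randomly chosen subtrees to later rounds. For $r$ at most polylogarithmic in $N$, a nested version finds the exact minimax value of every such game with $O(N/r)$ expected evaluations, which is optimal. Equivalently, $P\ge N/\mathrm{polylog}\,N$ threads need $\Theta(\sqrt{N/P})$ rounds, so in this range a classical algorithm meets the known lower bound for quantum algorithms. For the same range of $r$, the optimal cost is $\Theta(N/r^{2.270\ldots})$ on binary trees with independent, identically distributed continuous rewards, and $\Theta(N/r^{0.584\ldots})$ for recursive majority. All three exponents persist, up to $o(1)$, for every $r=N^{o(1)}$.

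## 1 Introduction

Monte-Carlo Tree Search (MCTS) [14] is usually described as a sequential process in which each trial sees the results of all earlier trials. Implementations give up some of this feedback for speed. Painter et al. [18] sample actions from Boltzmann policies stored in alias tables, rebuild the tables only occasionally, and run many threads. They credit their advantage in Go to the extra trials that this allows. They also point out that sampling speed is being traded against having a current policy, and argue informally that stochastic selection suits multi-threading.

In two-player games, stale information has a specific cost: a refutation cannot prune anything until it has been seen. This raises a question about every search method. If the search may react to its observations only $r$ times, how much of the tree must it evaluate?

The two extremes are understood. With one round, a constant fraction of the $N$ leaves is needed. With unlimited rounds, a binary win/loss game needs $\Theta(N^{0.753\ldots})$ evaluations [21, 22]. Between them, a quantum lower bound of Carolan, Gilani and Vempati [7] implies that $P$ threads need $\Omega(\sqrt{N/P})$ rounds. The direct parallelisation of the optimal sequential algorithm takes $(N/P)^{0.753\ldots}$ rounds. Quantum computers do have an advantage when $P=1$, so one might expect the classical answer to be the larger exponent. We show that it is $1/2$ whenever $P=N^{1-o(1)}$.

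The main contributions of this paper, all for complete trees of fixed branching factor with noiseless leaves, are: (1) a simple randomised algorithm, Deferred Tree Search (DTS), which obtains the square-root exponent of perfectly ordered alpha-beta without any move ordering, when the number of rounds is $N^{o(1)}$; (2) the optimal number of evaluations for worst-case games, up to a constant factor for polylogarithmic $r$ and up to $r^{o(1)}$ for $r=N^{o(1)}$; (3) matching upper and lower bounds, in the same ranges, for Pearl's random binary trees; and (4) an extension to iterated Boolean functions, with a matching lower bound for recursive majority.

## 2 Background

### 2.1 Game trees

A *game tree* is a complete $d$-ary tree of height $H$, with $d\ge2$ and $N=d^H$ leaves. Each leaf has a reward in $[0,1]$. Levels alternate between Max nodes and Min nodes, whose values are the maximum and minimum of their children's values. Heights are measured from the leaves, and a node counts as its own ancestor.

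We also consider *iterated functions*, where leaves hold bits and every internal node applies the same $f:\{0,1\}^d\to\{0,1\}$ to its children. *Recursive majority* is the case where $f$ is the majority of three bits.

A family of such trees has **certificate rate** $\rho\in(1,d)$ if there is a constant $B\ge1$ with the following property. For every input, node $v$ and depth $i$, some set of depth-$i$ descendants of $v$ has values that determine the value of $v$, and these nodes, together with their ancestors strictly below $v$, number at most $B\rho^i$.

Game trees have certificate rate $\sqrt d$, by the argument of Knuth and Moore [13]. Fix optimal strategies for both players, and take the nodes that are reachable when Max follows its strategy or when Min follows its strategy. The first set bounds the value from below, the second from above, and together they have at most $2d^{\lceil l/2\rceil}$ nodes at depth $l$. If the output of $f$ is always determined by some $\rho$ of its input bits, with $2\le\rho<d$, then iterating $f$ gives certificate rate $\rho$. For recursive majority, $\rho=2$.

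### 2.2 Batched search

In round $t$, an algorithm chooses a set $S_t$ of unread leaves, using its randomness and the results of earlier rounds, and then sees their rewards. Its *cost* is $\mathbb E\sum_t|S_t|$. An *$r$-round algorithm* always stops within $r$ rounds. A *$P$-thread algorithm* has $|S_t|\le P$, and we count its expected number of rounds. An MCTS method that learns only from terminal rewards, and runs $r$ batches of trials with a fixed policy in each, is an $r$-round algorithm.

An algorithm is *correct* if, on every input, it outputs the root value with probability at least $2/3$. It is *exact* if this probability is $1$. Our upper bounds use exact algorithms, and our lower bounds hold for all correct algorithms.

An unread leaf is **relevant** if the root value, as a function of the unread leaves, depends on it. In a game this is the alpha-beta test. Let $\mathrm{lo}(z)$ and $\mathrm{hi}(z)$ be the values of node $z$ when all unread rewards are set to $0$ and to $1$ respectively. Consider the siblings $z$ of the ancestors of a leaf. The leaf is relevant exactly when

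$$\max_{z\text{ with a Max parent}}\mathrm{lo}(z)\;<\;\min_{z\text{ with a Min parent}}\mathrm{hi}(z),\tag{1}$$

where an empty maximum is $0$ and an empty minimum is $1$.

### 2.3 Three evaluation problems

Let $\xi=(\sqrt5-1)/2$, $\lambda=2\xi$ and $\gamma_*=\log(1/\xi)/\log\lambda$. We associate exponents $\gamma$ and $\sigma=1/(1+\gamma)$ with each problem below.

| | Problem | Cost measured | $\gamma$ | $\sigma$ |
|---|---|---|---|---|
| (W) | Game trees, any fixed $d$ | on the worst input | $1$ | $1/2$ |
| (A) | Game trees, $d=2$ | on average, for i.i.d. atomless rewards | $\gamma_*=2.270\ldots$ | $\log_2\lambda=0.305\ldots$ |
| (M) | Recursive majority | on the worst input | $\log_2(3/2)=0.584\ldots$ | $\log_32=0.630\ldots$ |

Throughout, $C$ and $c$ are positive constants that may change between lines. They may depend on $d$ and other fixed parameters, but not on $H$, $r$ or $P$.

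## 3 Limitations of prior methods

The direct way to use $P=d^h$ threads is *subtree batching*: run a sequential algorithm on the top of the tree, and let each round read all leaves of one subtree of height $h$.

**Proposition 3.1.** *An exact subtree batching algorithm needs at least $(N/P)^{\tau-o(1)}$ rounds as $N/P\to\infty$, where $\tau=0.753\ldots$ for (W) with $d=2$, $\tau=0.694\ldots$ for (A), and $\tau=0.859$ for (M).*

*Proof.* The algorithm can be simulated sequentially on a tree with $N/P$ leaves, with one query per round. For (W) and (M), make each subtree constant. For (A), sample each subtree conditionally on its value. Now apply the sequential lower bounds of [21], [19, 23] and [15] respectively. ∎

For (W), the exponent of [21] tends to $1$ as $d$ grows. Deterministic algorithms do no better, since on some win/loss game they read every leaf [21].

Subtree batching uses the bottom $h$ levels only to keep the threads busy. Our algorithm also prunes in those levels, at a cost of one additional round for each level that it uses.

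## 4 Deferred search

### 4.1 Deferred Tree Search

DTS takes a number of rounds $R$ and a constant $\kappa>1$. The value $\kappa=4$ works for all three problems.

1. For $k=2,\dots,R$, mark each node of height $k-2$ as *deferred*, independently, with probability
$$m_k=1-(1-1/k)^\kappa.\tag{2}$$
2. Give each leaf $\ell$ a time $t(\ell)$. If its highest deferred ancestor has height $k-2$, set $t(\ell)=k$. If it has no deferred ancestor, set $t(\ell)=1$.
3. In round $k=1,\dots,R$, read all leaves with $t(\ell)=k$ that are still relevant.

The product of the probabilities $1-m_k$ telescopes, so

$$\Pr(t(\ell)\le k)=(k/R)^\kappa,\qquad\text{and also}\qquad 1/k\le m_k\le\kappa/k.\tag{3}$$

Most leaves are therefore scheduled for a round of order $R$, and most of them have become irrelevant by then.

**Theorem 4.1.** *DTS is exact and uses at most $R$ rounds. If $H\ge2R$ and $\kappa>\max(1,\gamma)$, its cost is at most $CN/R^\gamma$ in each of the following cases:*

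1. *on every input from a family with certificate rate $\rho$, with $\gamma=\log(d/\rho)/\log\rho$;*
2. *on average over binary game trees with i.i.d. rewards, with $\gamma=\gamma_*$ and with $C$ independent of the reward distribution.*

*In particular, its cost is at most $CN/R$ on every game tree of height $H\ge2R$.*

*Proof outline.* Consider a game tree, and a subtree whose turn comes in round $k$. Its neighbours have effectively been solved, apart from a fraction of about $1/k$ that were also deferred. Its ancestor $j$ levels up has a certificate of size about $d^{j/2}$. That certificate usually avoids the other deferred nodes until $d^{j/2}$ is of order $k$. The subtree itself belongs to the certificate with probability about $d^{-j/2}\approx1/k$, and otherwise it can be skipped. Appendices A.1–A.4 give the full proof. ∎

In a game with Max to move, DTS also gives an optimal action. At termination $\mathrm{lo}$ and $\mathrm{hi}$ agree at the root, so any child that maximises $\mathrm{lo}$ is optimal.

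### 4.2 Nested Deferred Tree Search

To use more than $H/2$ rounds, we nest the algorithm. Nested DTS with one layer is DTS. With $s>1$ layers, it treats the nodes of height $2R(s-1)$ as leaves and runs DTS on the tree above them. The nodes requested in each round are evaluated simultaneously, by independent copies of Nested DTS with $s-1$ layers.

**Theorem 4.2.** *Let $r,s\ge1$ be integers with $r\le(H/2s)^s$. Nested DTS with $s$ layers and $R=\lfloor r^{1/s}\rfloor$ is exact and uses at most $r$ rounds. In both cases of Theorem 4.1, with $\kappa>\max(1,\gamma)$, its cost is at most $C^sN/r^\gamma$, where $C$ does not depend on $s$.*

*Proof outline.* Both the number of rounds and the fraction of leaves read multiply across layers (Appendix A.4). ∎

### 4.3 Limitations and benefits

The main limitations are: (1) we count leaf evaluations only, and not the work of drawing the schedule or testing (1); (2) rewards are noiseless and trees are complete; and (3) the bounds are tight in the highly parallel regime, so they do not predict performance with a few dozen threads.

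The main benefits are: (1) the answer is always exact; (2) no move ordering or prior policy is needed; (3) threads do not communicate within a round; and (4) the same schedule is optimal for both worst-case and random binary games.

## 5 Results

### 5.1 Lower bounds

Each lower bound says that a batch containing a fraction $\phi$ of the leaves does at most about $\phi^\sigma$ of the necessary work.

**Theorem 5.1.** *For each of (W), (A) and (M) there is a constant $c>0$ such that every correct algorithm satisfies*

$$\mathbb E\sum_t\left(\frac{|S_t|}{N}\right)^{\sigma}\ge c.\tag{4}$$

*For (A), the expectation includes the random rewards. For (W) and (M), the inequality holds with $c=1/3$ on some input in $\{0,1\}^N$, even if correctness is required only on such inputs.*

*Proof outline.* For (W) and (M), we couple two inputs that differ at one hidden leaf and have different values. We then bound the chance that a batch contains that leaf (Appendix A.5). For (A), we count the pivotal leaves in a batch using an inequality of Boppana [4] (Appendix A.6). ∎

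The bounds that (4) gives for (W) also follow, up to constants, from [7, Theorem 63]. We include a short classical proof because the same argument handles (M).

### 5.2 Optimal trade-offs

Let $Q(r)$ be the least cost of a correct $r$-round algorithm. Let $T(P)$ be the least expected number of rounds of a correct $P$-thread algorithm, for $1\le P\le N$. Both are measured as in Section 2.3.

**Theorem 5.2.** *Consider any of (W), (A) and (M), with its exponents $\gamma$ and $\sigma$.*

1. *For all $r$ and $P$, we have $Q(r)\ge cN/r^\gamma$ and $T(P)\ge c(N/P)^\sigma$.*
2. *Fix $a>0$. If $r\le H^a$ and $P\ge N/H^a$, then*
$$Q(r)=\Theta(N/r^\gamma),\qquad T(P)=\Theta\big((N/P)^\sigma\big).$$
3. *For every $\varepsilon>0$ there is $\delta>0$ such that, if $r\le N^\delta$ and $P\ge N^{1-\delta}$, then*
$$Q(r)=O(N/r^{\gamma-\varepsilon}),\qquad T(P)=O\big((N/P)^{\sigma+\varepsilon}\big).$$

*Proof outline.* Combine Theorems 4.2 and 5.1 (Appendix A.7). ∎

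Part 3 improves on subtree batching by a polynomial factor in $N$ when $P=N^{1-\delta}$ and $\delta$ is small. We note two further consequences.

**Simple regret.** The simple regret of a root action is the value of the root minus the value of the chosen child. Suppose that an $r$-round search has expected simple regret at most $1/6$ on every game of height $H\ge2$ with Max to move. Then it has cost at least $N/(9dr)$ on some game (Appendix A.7). This applies in particular to any batched MCTS method in the model of Section 2.2. For $r\le H^a$, Nested DTS has zero regret at cost $O(N/r)$.

**Quantum search.** Quantum algorithms making $P$ queries per round need $\Omega(\sqrt{N/P})$ rounds on win/loss game trees [7]. They therefore gain at most a constant factor when $P\ge N/H^a$, and at most a factor $(N/P)^{o(1)}$ when $P=N^{1-o(1)}$ and $N/P\to\infty$. For $P=1$ their advantage is polynomial [2, 21].

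## 6 Related work

Knuth and Moore [13] showed that alpha-beta reads about $\sqrt N$ leaves under perfect move ordering. Snir [22] and Saks and Wigderson [21] analysed randomised sequential search in the worst case. Pearl [19] and Tarsi [23] settled the sequential exponent for random trees. For recursive majority, Magniez et al. [15] give sequential upper and lower bounds that do not match.

Parallel alpha-beta has been analysed by Finkel and Fishburn [10], Karp and Zhang [12], Althöfer [1] and Broder et al. [6], mainly through its speed-up over sequential search. For parallel MCTS, see Chaslot et al. [8] and Oren et al. [17]. Braun [5] measures the playing strength lost by keeping several trials in flight. Our question comes from the discussion of stale policies and threads in [18].

Parallel query complexity is studied by Jeffery et al. [20] and Carolan et al. [7], and the one-round case by Montanaro [16]. The closest earlier result is the quantum lower bound of [7]. We know of no earlier classical algorithm that attains it on game trees for an unbounded number of rounds.

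Several ingredients are borrowed. Solving a random part of a problem and using it to filter the rest is the principle of Clarkson [9] and of Karger, Klein and Tarjan [11]. DTS applies it at every height, with a random part that contains almost everything. Our hard distributions are those of [21], and Appendix A.5 is a classical form of the adversary argument used in [3, 7]. The recursion in Appendix A.3 appears in Pearl [19] and Valiant [24].

## 7 Conclusion

We determined how much of a uniform game tree must be evaluated when the search has few rounds of feedback. For polylogarithmically many rounds, $r$ rounds save a factor $\Theta(r)$ in the worst case and a factor $\Theta(r^{2.270\ldots})$ on random binary trees. Randomly postponing subtrees achieves both.

We have not determined the exact trade-off when $r$ is a fixed power of $N$, nor the exponent for random trees with $d>2$. It would also be interesting to test whether deferral helps MCTS with learned value functions.

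## Appendix A: Proofs

The proofs are organised as follows:

1. Section A.1 shows that DTS is exact and describes what it knows in each round.
2. Sections A.2 and A.3 bound the chance that a leaf is still relevant, for arbitrary and random inputs respectively.
3. Section A.4 proves Theorems 4.1 and 4.2.
4. Sections A.5 and A.6 prove Theorem 5.1.
5. Section A.7 proves Theorem 5.2 and the simple regret bound.

### A.1 Preliminaries

Let $g_k$ be the root value as a function of the leaves with $t(\ell)\ge k$, with all other leaves fixed to their true rewards.

**Lemma A.1.** *DTS is exact. It reads a leaf with $t(\ell)=k$ if and only if $g_k$ depends on that leaf.*

*Proof.* If a function does not depend on a variable, neither does any restriction of it. So a skipped leaf stays irrelevant. At the start of round $k$, the root value as a function of the unread leaves does not depend on the skipped leaves. We may fix those leaves to their true rewards without changing the function, which gives $g_k$. After round $R$ the function depends on no leaf, so it is constant. ∎

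In Sections A.2 and A.3, assume $H\ge2R$ and fix $2\le k\le R$. Write $m=m_k$. The *cut nodes* are the nodes of height $k-2$, and the *level* of a node at or above them is its height minus $k-2$. The root has level $n=H-k+2\ge k$.

A node is *hidden* if it is deferred and has level at least $0$. Nodes are hidden independently, with probability $m$ at level $0$ and at most $m$ at higher levels. A leaf has $t(\ell)<k$ exactly when it has no hidden ancestor. It has $t(\ell)=k$ exactly when its only hidden ancestor is its cut node. We will bound

$$\pi_k=\frac1N\sum_\ell\Pr\big(\ell\text{ is read}\mid t(\ell)=k\big).$$

### A.2 Relevance on arbitrary inputs

**Lemma A.2.** *For certificate rate $\rho$, every input has $\pi_k\le Ck^{-\gamma}$, where $\gamma=\log(d/\rho)/\log\rho$.*

*Proof.* Call a node $v$ of positive level *open* if its value is not determined by the rewards of those leaves below it that have no hidden ancestor strictly below $v$. By Lemma A.1, if a leaf with $t(\ell)=k$ is read, then all its ancestors of positive level are open.

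Define $Y(u)=\mathbf 1[u\text{ is hidden}]$ for cut nodes. For higher nodes, define

$$Y(v)=\mathbf 1[v\text{ is open and not hidden}]\sum_{z\text{ a child of }v}Y(z).$$

Note that $Y(v)$ depends only on the marks in the subtree of $v$. Let $y_i$ be the largest value of $\mathbb EY(v)$ over nodes of level $i$, so that $y_0=m$.

Take $v$ of level $i\ge1$. Let $K$ consist of a certificate for $v$ among the cut nodes, together with their ancestors strictly below $v$, so that $|K|\le B\rho^i$. This set depends only on the input. If $v$ is open, some $w\in K$ is hidden.

For $w\in K$, let $Z(w)$ be the set of siblings of the nodes on the path from $w$ up to, but excluding, $v$. Then $Y(v)\le Y(w)+\sum_{z\in Z(w)}Y(z)$, and $Y(w)\le1$ when $w$ is hidden. Hence

$$Y(v)\le\sum_{w\in K}\mathbf 1[w\text{ is hidden}]\Big(1+\sum_{z\in Z(w)}Y(z)\Big).$$

The mark of $w$ is independent of the variables $Y(z)$ in its term. Moreover, $Z(w)$ has at most $d-1$ nodes at each level below $i$. Taking expectations gives

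$$y_i\le Bm\rho^i\Big(1+(d-1)\sum_{l<i}y_l\Big).\tag{5}$$

Choose a constant $D$ such that, for all $j\ge0$,

$$2B(d-1)\sum_{l\le j}\rho^l\le D\rho^j\qquad\text{and}\qquad2j\le D\rho^j.$$

If $Dm>1$, then $k<\kappa D$ by (3), and the lemma follows from $\pi_k\le1$. Otherwise, let $j\le n$ be the largest integer with $Dm\rho^j\le1$. By induction, the bracket in (5) is at most $2$, and $y_i\le2Bm\rho^i$ for all $i\le j$. We also have $jm\le1/2$.

Let $u$ be a cut node and $v$ its ancestor at level $j$. The probability that $u$ is hidden and its ancestors at levels $1,\dots,j$ are not is at least $m(1-jm)\ge m/2$. Given this event, $u$ contributes to $Y(v)$ exactly when those ancestors are all open, which does not depend on marks above $v$. There are $d^j$ cut nodes below $v$, so averaging over $u$ gives

$$\pi_k\le\frac{2y_j}{md^j}\le4B(\rho/d)^j=4B\rho^{-\gamma j}.$$

If $j<n$, then $\rho^{-j}<D\rho m\le C/k$. If $j=n$, then $\rho^{-j}\le\rho^{-k}\le C/k$. ∎

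### A.3 Relevance on random trees

Let $F(x)=1-x^2$ on $[0,1]$, and write $x_i=F^i(x)$ for its iterates. The fixed point of $F$ is $\xi$.

**Lemma A.3.** *The map $F^j$ is Lipschitz with constant $C\lambda^j$. Moreover, if $\epsilon_i\ge0$ and $\sum_{i<j}\epsilon_i\le1/64$, then*

$$\int_0^1\prod_{i<j}\min(1,x_i+\epsilon_i)\,dx\le C\,2^{-j}.$$

*Proof.* Let $e=e(x)$ be the first index $i$ with $|x_i-\xi|>1/10$, or $\infty$ if there is none. We have

$$|x_{i+1}-\xi|=(x_i+\xi)\,|x_i-\xi|.$$

For $i<e$, the factor $x_i+\xi$ exceeds $1.1$. The deviations therefore grow geometrically, and $\sum_{i<e}|x_i-\xi|\le C$. For finite $l\le e$ it follows that

$$1\ge|x_l-\xi|=|x-\xi|\,\lambda^l\prod_{i<l}\Big(1+\frac{x_i-\xi}{\lambda}\Big)\ge c\,|x-\xi|\,\lambda^l.$$

So the set $\{x:e(x)\ge l\}$ has measure at most $C\lambda^{-l}$.

If $e$ is finite, one of $x_e$ and $x_{e+1}$ is at most $\xi-1/10$. The map $F^2$ is increasing, and

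$$F^2(x)-x=x(1-x)(x^2+x-1)<0\qquad\text{for }0<x<\xi.$$

Hence the iterates of $F^2$ tend to $0$ uniformly on $[0,\xi-1/10]$. From a constant number of steps after $e$ onwards, every second $x_i$ is thus at most $1/64$. Each consecutive pair of factors $\min(1,x_i+\epsilon_i)$ then has product at most $1/16$.

Put $l=\min(e,j)$. The first $l$ factors have product at most $\xi^l\exp\big(\sum_{i<l}(|x_i-\xi|+\epsilon_i)/\xi\big)\le C\xi^l$. Therefore

$$\prod_{i<j}\min(1,x_i+\epsilon_i)\le C\,\xi^l\,4^{-(j-l)}.\tag{6}$$

Setting every $\epsilon_i=0$ and using $1/4<\xi$ gives $|(F^j)'(x)|=2^j\prod_{i<j}x_i\le C\lambda^j$. Integrating (6) gives at most $C\sum_{l\le j}\lambda^{-l}\xi^l4^{l-j}=C\,4^{-j}\sum_{l\le j}2^l\le C\,2^{-j}$. ∎

**Lemma A.4.** *For binary game trees with i.i.d. rewards, $\pi_k\le Ck^{-\gamma_*}$. Here probabilities include the rewards, and $C$ does not depend on their distribution.*

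*Proof.* Fix a leaf and condition on $t(\ell)=k$. Let $z_i$ be the sibling of its ancestor at level $i$. The subtrees of the $z_i$ are independent and are unaffected by the conditioning. By Lemma A.1 we may apply (1) with $\mathrm{lo}$ and $\mathrm{hi}$ computed from the true values of the cut nodes, replacing each hidden node by $0$ or $1$ respectively.

The values of the cut nodes are i.i.d. Write them as $G(U)$, with $U$ uniform on $[0,1]$ and $G$ non-decreasing, $G(0)=0$ and $G(1)=1$. Since $G$ commutes with maxima and minima, (1) for the values $G(U)$ implies (1) for the values $U$. So we may assume that cut nodes have uniform values. By the symmetry $U\mapsto1-U$, we may also assume that their parents are Max nodes.

For some $j\le n$, chosen below, put

$$\alpha=\max_{i<j,\ i\text{ even}}\mathrm{lo}(z_i),\qquad\beta=\min_{i<j,\ i\text{ odd}}\mathrm{hi}(z_i).$$

If the leaf is read then $\alpha<\beta$. In that case the set of $x\in[0,1]$ with $\alpha\le x+m$ and $\beta\ge x-m$ has measure at least $m$. By independence,

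$$\Pr(\alpha<\beta)\le\frac1m\int_0^1\prod_{\substack{i<j\\ i\text{ even}}}\Pr\big(\mathrm{lo}(z_i)\le x+m\big)\prod_{\substack{i<j\\ i\text{ odd}}}\Pr\big(\mathrm{hi}(z_i)\ge x-m\big)\,dx.\tag{7}$$

For an unconditioned node at level $i$, let $q_i$ be the probability that $\mathrm{lo}\le x+m$ when $i$ is even, and that $\mathrm{lo}>x+m$ when $i$ is odd. Each node is hidden with probability at most $m$, so

$$|q_0-x|\le2m,\qquad|q_{i+1}-F(q_i)|\le m.$$

The Lipschitz bound of Lemma A.3 gives

$$|q_i-x_i|\le|F^i(q_0)-F^i(x)|+\sum_{l=1}^i\big|F^{i-l}(q_l)-F^{i-l}(F(q_{l-1}))\big|\le C_1m\lambda^i$$

for an absolute constant $C_1$. The same argument applies to the events $\mathrm{hi}<x-m$ at even levels and $\mathrm{hi}\ge x-m$ at odd levels. So the factor with index $i$ in (7) is at most $\min(1,x_i+\epsilon_i)$, where $\epsilon_i=C_1m\lambda^i$.

Choose the largest $j\le n$ with $\sum_{i<j}\epsilon_i\le1/64$. Lemma A.3 gives $\pi_k\le C2^{-j}/m$. If $j<n$, then $\lambda^{-j}\le Cm$. Since $\lambda^{1+\gamma_*}=2$, we obtain $\pi_k\le Cm^{\gamma_*}\le Ck^{-\gamma_*}$. If $j=n$, then $\pi_k\le Ck2^{-k}\le Ck^{-\gamma_*}$. ∎

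### A.4 DTS results

*Proof of Theorem 4.1.* Exactness is Lemma A.1. By (3), $\Pr(t(\ell)=k)\le\kappa k^{\kappa-1}/R^\kappa$. Lemmas A.2 and A.4 show that the expected fraction of leaves read is at most

$$R^{-\kappa}+\sum_{k=2}^R\frac{\kappa k^{\kappa-1}}{R^\kappa}\,Ck^{-\gamma}\le CR^{-\gamma},$$

where the last step uses $\kappa>\gamma$. For game trees, $\rho=\sqrt d$ gives $\gamma=1$. ∎

*Proof of Theorem 4.2.* Let $C_0$ be the constant in Theorem 4.1. We show by induction on $s$ that, if $H\ge2Rs$, the algorithm is exact, uses at most $R^s$ rounds, and costs at most $(C_0/R^\gamma)^sN$.

The top tree has height at least $2R$. Its leaves are evaluated exactly, each within $R^{s-1}$ rounds, which gives the first two claims. By Theorem 4.1, the expected fraction of them that is requested is at most $C_0/R^\gamma$. In case 2 this uses the fact that their values are i.i.d.

In case 1, the inductive cost bound holds for every subtree. In case 2, the event that a subtree is requested depends only on the top schedule and the other subtrees, so the average bound still holds given the request. Multiplying the two bounds completes the induction.

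Finally, $R=\lfloor r^{1/s}\rfloor$ satisfies $H\ge2Rs$ and $2^{-s}r\le R^s\le r$. So the theorem holds with $C=2^\gamma C_0$. ∎

### A.5 Worst-case lower bounds

We construct two coupled inputs, with root labels $b=0$ and $b=1$. Each internal node independently chooses a uniformly random child as its *heir*.

- For (W), label $1$ means that the player to move wins. A node has label $1$ exactly when some child has label $0$. Give the heir the opposite label to its parent, and give all other children label $1$.
- For (M), labels are values. Give the heir its parent's label, and give the other two children labels $0$ and $1$ in a random order.

In both cases the two inputs differ only at the *special leaf*, which is reached by following heirs from the root. With the same randomness, an algorithm behaves identically on them until it reads that leaf. A correct algorithm therefore reads it with probability at least $1/3$.

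Fix a partial assignment to the leaves and a node $v$ with $N_v$ leaves below it. Apply the construction to the subtree of $v$. Let $L_b(v)$ be the probability that its leaves agree with the assignment when $v$ has label $b$. For an unassigned leaf $\ell$ below $v$, let $U_\ell(v)$ be the probability that $\ell$ is special and the leaves agree with the assignment. This does not depend on $b$.

**Lemma A.5.** *Let $q=1/(1-\sigma)$. For (W) and (M),*

$$\sum_\ell U_\ell(v)^q\le N_v^{1-q}\big(L_0(v)L_1(v)\big)^{q/2}.\tag{8}$$

*Proof.* At a leaf, both sides are $1$ if it is unassigned and $0$ otherwise. We proceed by induction, writing $v_1,\dots,v_d$ for the children of $v$.

**Problem (W).** Here $q=2$. Put $M_i=\prod_{j\ne i}L_1(v_j)$. For $\ell$ below $v_i$,

$$U_\ell(v)=\frac{M_i}{d}U_\ell(v_i),\qquad L_0(v)=M_iL_1(v_i),\qquad L_1(v)=\frac1d\sum_jM_jL_0(v_j).$$

Therefore

$$\sum_\ell U_\ell(v)^2\le\sum_i\frac{M_i^2}{d^2}\cdot\frac{L_0(v_i)L_1(v_i)}{N_v/d}=\frac{L_0(v)L_1(v)}{N_v}.$$

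**Problem (M).** Here $(3/2)^q=3$. For $\{i,j,l\}=\{1,2,3\}$ and $\ell$ below $v_i$,

$$U_\ell(v)=\tfrac16U_\ell(v_i)\big(L_0(v_j)L_1(v_l)+L_1(v_j)L_0(v_l)\big).$$

After applying the induction hypothesis, the remaining inequality involves only the six numbers $L_b(v_i)$. By continuity we may assume that they are positive. Put $a_i=L_0(v_i)/L_1(v_i)$ and $M=\prod_iL_1(v_i)$, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials in the $a_i$. Then $L_1(v)=Me_1/3$ and $L_0(v)=Me_2/3$. The left side of (8) is at most

$$(N_v/3)^{1-q}\,2^{-q}\big(L_0(v)L_1(v)\big)^{q/2}\sum_it_i^{q/2},\qquad t_i=\frac{a_i(a_j+a_l)^2}{e_1e_2}.$$

Since $2^{-q}=3^{1-q}$, it remains to show that $\sum_it_i^{q/2}\le1$.

Let $u=e_3/(e_1e_2)\in(0,1/9]$ and $w=1+3u$. Expanding gives $\sum_it_i=w$ and $\prod_it_i=u(1-u)^2$. Using $\sum_i1/t_i\ge9/w$, we obtain

$$w^2\sum_it_i^2\le w^4-18u(1-u)^2w=1-6u+36u^2+198u^3+27u^4=:p(u).$$

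Put $\eta=q/2-1=0.354\ldots$. Hölder's inequality gives

$$\sum_it_i^{1+\eta}\le w^{1-\eta}\Big(\sum_it_i^2\Big)^\eta\le w^{1-3\eta}p(u)^\eta.$$

So it suffices to show that $p(u)\le(1+3u)^{3-1/\eta}$ on $[0,1/9]$. The two sides agree at $u=0$. They also agree at $u=1/9$: there all $t_i=4/9$, every inequality above is an equality, and $\sum_it_i^{q/2}=3(2/3)^q=1$. The left side is convex, and the right side is concave because $0<3-1/\eta<1$. ∎

*Proof of Theorem 5.1 for (W) and (M).* Fix the algorithm's randomness. Each node of its decision tree corresponds to a partial assignment and a next batch $S$. The probability of reaching that node with the special leaf in $S$ is $\sum_{\ell\in S}U_\ell$, evaluated at the root. By Hölder's inequality and (8),

$$\sum_{\ell\in S}U_\ell\le\Big(\frac{|S|}{N}\Big)^\sigma\sqrt{L_0L_1}\le\Big(\frac{|S|}{N}\Big)^\sigma\,\frac{L_0+L_1}{2}.$$

The last factor is the probability of reaching that node when $b$ is uniform. Sum over the decision tree and average over the algorithm's randomness. This gives (4) with $c=1/3$ for a random input, and hence for some fixed input. ∎

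### A.6 The lower bound for random trees

We use the following published result.

**Theorem A.6 (Boppana [4]).** *Let $g$ be a formula of AND and OR gates on $n$ variables, in which each variable appears once. Let $A_g(p)$ be the probability that $g=1$ when each variable independently equals $1$ with probability $p$. Then, for $0<p<1$,*

$$A_g'(p)\le n^{\log_2(\sqrt5-1)}\,\frac{\mathcal H(A_g(p))}{\mathcal H(p)},$$

*where $\mathcal H$ is the binary entropy function.*

A variable is *pivotal* if flipping it changes the output. For a monotone function, differentiating its multilinear extension shows that $A_g'(p)$ is the expected number of pivotal variables.

*Proof of Theorem 5.1 for (A).* Threshold the rewards to obtain a win/loss game, labelled as in Section A.5. Since rewards are atomless, we can choose the threshold so that each leaf has label $1$ with probability $\xi$. Because $1-\xi^2=\xi$, every node then has label $1$ with probability $\xi$. A leaf is pivotal exactly when the $H$ siblings along its path all have label $1$. The expected number of pivotal leaves is therefore $(2\xi)^H=N^\sigma$.

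On any input, moving a pivotal reward across the threshold changes the root value. A correct algorithm must read that leaf with probability at least $1/3$. So it reads at least $N^\sigma/3$ pivotal leaves in expectation.

Now condition on the history that determines $S_t$, and on all rewards outside $S_t$. The thresholded rewards in $S_t$ are still i.i.d., with bias $\xi$ or $1-\xi$. The thresholded root value is either constant or a read-once AND/OR formula in at most $|S_t|$ of them. By Theorem A.6, the conditional expected number of pivotal leaves in $S_t$ is at most $C|S_t|^\sigma$. Summing over $t$ gives (4). ∎

### A.7 Trade-off results

*Proof of Theorem 5.2.* For an $r$-round algorithm of cost $Q$, concavity bounds the left side of (4) by $r^{1-\sigma}(Q/N)^\sigma$. As $(1-\sigma)/\sigma=\gamma$, this gives

$$Q\ge c^{1/\sigma}N/r^\gamma,\tag{9}$$

with $c$ as in (4). For a $P$-thread algorithm with $T$ expected rounds, the left side of (4) is at most $T(P/N)^\sigma$. This proves part 1.

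For the upper bounds we may assume that $H$ exceeds any fixed constant, since otherwise we can read the whole tree in one round.

If $r\le H^a$, take $s=\lfloor a\rfloor+1$. Then $r\le(H/2s)^s$ for large $H$, and Theorem 4.2 gives $Q(r)=O(N/r^\gamma)$.

For part 3, let $C\ge1$ be the constant in Theorem 4.2, and choose $R_0\ge2$ with $C\le R_0^\varepsilon$. Take $s=\max(1,\lceil\log r/\log R_0\rceil)$. If $\delta$ is small, $H$ is large and $r\le N^\delta$, then $2sR_0\le H$. Hence $r\le R_0^s\le(H/2s)^s$. Since $C^s\le Cr^\varepsilon$, Theorem 4.2 gives $Q(r)=O(N/r^{\gamma-\varepsilon})$.

An $r$-round algorithm of cost $Q$ can be run on $P$ threads in at most $r+Q/P$ expected rounds, by splitting each batch. Taking $r=\lfloor(N/P)^\sigma\rfloor$ gives the upper bounds on $T(P)$ in parts 2 and 3. ∎

*Proof of the simple regret bound.* Place an arbitrary win/loss game of height $H-1$ below the first root action, and give every other leaf reward $1/2$. The first action is optimal exactly when that game has value $1$, and every suboptimal action has regret $1/2$. A search with expected simple regret at most $1/6$ therefore evaluates the game with error probability at most $1/3$. The game has $N/d$ leaves, so (9) with $c=1/3$ and $\sigma=1/2$ gives cost at least $N/(9dr)$. ∎
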